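# The Privacy Horizon of Error-Feedback Quantization in Federated Learning Over-the-Air

Claude

*Autonomous unpublished manuscript*

***Abstract*—Federated learning over the air shows the server only a sum of $K$ local updates, and this sum is expected to conceal each device. Error feedback is often added to keep the accumulated quantization error bounded. This work shows that the two aims conflict and quantifies the conflict. We consider all encoders that use a fixed uniform grid, see only their own gradients, share no secret key, and keep the accumulated error within $B$ grid steps. Suppose that the gradients are independent, uniformly distributed, and constant over $T$ rounds, and that the channel noise is zero or small. For fixed $B>1/2$ with $2B$ not an integer, we prove a sharp threshold at $T=K^{\lfloor 2B\rfloor}$ as $K\to\infty$. Well above it, every such encoder lets a passive server confine a device's gradient to a set of vanishing measure. Well below it, an explicit one-bit encoder reveals asymptotically nothing about any single device. For any noise power $\sigma^2$, the leak still occurs after polynomially many rounds, and after $O(K+\sigma^2)$ rounds for standard one-bit error feedback. For scaled one-bit quantization with generic, slowly drifting gradients and slowly drifting amplitudes, we recover the normalized gradient of any device whose amplitude is well separated. Finally, a dithered multi-level encoder hides everything except the global gradient for polynomially many rounds of full-batch training with bounded gradients.**

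***Index Terms*—Analog aggregation, error feedback, federated learning over-the-air, one-bit quantization, privacy**

## I. Introduction

Federated learning (FL) trains one model on data that stay at the devices, under the coordination of a parameter server (PS) [1]. Because a local gradient can expose the samples behind it [2], many systems let the PS observe only the sum of the local updates. Secure aggregation does so cryptographically [3], and FL over the air (FLOA) does so through the superposition of waveforms [4]. For uncompressed full-batch gradients, this protection never wears out: the observations depend on the local losses only through the global loss.

To reduce communication costs, the gradients are usually quantized, and an error-feedback mechanism carries the quantization error into later rounds [5]. In FLOA, error-feedback one-bit broadband digital aggregation (EFOBDA) follows this approach with a fixed amplitude [6]. Sparse one-bit analog aggregation (SOBAA), proposed by Oh *et al.* [7], also conveys a magnitude for each layer through the signal amplitude. These works treat the accumulated compression error purely as a cost.

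However, a sum of quantized gradients is not a function of the sum of the gradients. Error feedback turns a gradient entry into the *frequency* at which the transmitted sign flips, and superposition leaves different frequencies apart. A device-specific amplitude then marks the owner of each frequency. We therefore ask for how many rounds a sum can conceal a device if the accumulated error must stay bounded.

### A. Related Work

Three lines of research are relevant: leakage from aggregates [8]–[12], private summation without keys [13]–[17], and spectra of bounded-error sequences [18]–[21].

First, some works have studied what an aggregate reveals. The authors of [8] bounded the information that uncompressed mini-batch gradients leak about one dataset by $O(T/K)$ over $T$ rounds, under distributional assumptions. The attacks in [9] and [10] exploit changes in the set of participants, and the attack in [11] uses a PS that sends inconsistent models. Experiments in [12] show that a sum of signs reveals class counts. In our setting, the PS is passive and all devices participate in every round.

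Second, other works have designed private sums. The authors of [13] introduced the split-and-mix protocol, in which inputs are divided into anonymous shares. The authors of [14] and [15] showed that $O(1+\log q/\log K)$ shares give constant statistical security on a domain of size $q$. A matching lower bound in [14] counts assignments of messages to users. Our one-bit encoder adapts split-and-mix, but our converse needs another argument because a general quantizer has no shares to count. The authors of [16] used Poisson summation to study perfect secrecy for two users on a real adder channel and showed that it requires unbounded support. Related estimates for sums of discrete Gaussians appear in [17].

Third, one-bit error feedback is a first-order sigma-delta modulator, whose line spectrum for constant inputs was computed in [18]. Bounded counting fluctuations are known to force a periodic factor in stationary systems [19], [20]. Conversely, dithering with sums of uniform variables makes low moments of the error independent of the input [21]. These results concern a single source observed on its own.

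### B. Motivation, Contribution, and Organization

One might hope that randomization removes the spectral lines at no cost in accumulated error. We show that it can only postpone their detection, and we determine by how much. We know of no earlier converse of this kind. Table I compares the settings.

**TABLE I: Privacy of aggregated updates**

| Work | Setting | Result |
|---|---|---|
| [8] | Uncompressed mini-batch gradients | Upper bound on leakage |
| [9]–[11] | Varying participants or malicious PS | Attacks |
| [13]–[15] | One round of anonymous messages | Order of the number of messages |
| This work | Passive PS, keyless grid encoders with error at most $B$, constant gradients | Threshold $K^{\lfloor 2B\rfloor}$ for small noise and $2B\notin\mathbb Z$ |

The contributions are as follows:

- For independent constant gradients, we prove a converse for all keyless grid encoders with accumulated error at most $B$. From noiseless sums, the PS confines a gradient entry to $O(K^{\lfloor 2B\rfloor})$ intervals of length $O(1/T)$. Channel noise causes at most a polynomial delay (**Theorem 1**).
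- For scaled one-bit quantization during training, we give a spectral estimator that uses the amplitude as a device label. It works at any noise power over polynomially many rounds. It requires slow drift, generic gradients, and a separated amplitude (**Theorem 2**).
- For uniformly distributed constant gradients, we construct a one-bit encoder that matches the noiseless converse whenever $2B$ is not an integer. Thus, each additional half step of permitted error buys exactly one factor of $K$ in rounds (**Theorems 3** and **4**).
- For full-batch training with bounded gradients, we show that multi-level dithering conceals all but the global gradient with an error of logarithmic size (**Theorem 5**).

Section II describes the system model, and Section III analyzes the leakage. Section IV constructs the encoders, and Section V concludes. The longer proofs are in the Appendix.

## II. FLOA System Model

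We consider one PS and $K$ devices. We write $\mathrm e(x)=\exp(2\pi\mathrm i x)$, and $\langle x\rangle$ denotes the distance from $x$ to the nearest integer.

### A. Learning Model

Device $k$ has $D_k$ samples and a local loss $\mathcal F_k$ on $\mathbb R^J$. The global loss is $\mathcal F=\sum_kD_k\mathcal F_k/D$, where $D=\sum_kD_k$. As in [7], each device computes its full local gradient at the model $\mathbf w^t$ in round $t$. The PS follows the protocol and records what it receives. Unless stated otherwise, we fix one of the $J$ parameters and denote its local gradient by $g_k^t$.

### B. Compression Model

With learning rate $\lambda$ and amplitude $v_k^t$, scaled one-bit quantization with error feedback is

$$u_k^t=\lambda g_k^t+c_k^{t-1},\qquad s_k^t=\operatorname{sign}(u_k^t),\qquad c_k^t=u_k^t-v_k^ts_k^t, \tag{1}$$

where $\operatorname{sign}(0)=1$. The amplitude is constant in EFOBDA. In SOBAA, it is the mean of $|u_k^t|$ over the layer.

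To describe general quantizers on a fixed grid, let the $D_k$ be equal and let $|g_k^t|\le G$. The normalized input is $a_k^t=1/2+g_k^t/(4G)\in[1/4,3/4]$. An integer output $b_k^t$ represents the gradient value $4G(b_k^t-1/2)$.

**Definition 1.** A *keyless encoder* computes $b_k^t\in\mathbb Z$ from $a_k^1,\dots,a_k^t$ and a random seed. The seeds are independent of each other, the data, and the channel noise. The encoder is *$B$-accurate* if, for all inputs and seeds,

$$\bar c_k^{\,t}:=\sum_{\tau=1}^t(a_k^\tau-b_k^\tau)\in[-B,B],\qquad t=0,\dots,T. \tag{2}$$

The alphabet, internal state, and computation are unrestricted, and devices may use different encoders. The *standard encoder* outputs $b_k^t=1$ if $\bar c_k^{\,t-1}+a_k^t\ge1/2$ and $b_k^t=0$ otherwise. It is (1) with $v_k^t=2G\lambda$, and its error stays in $[-1/2,1/2)$ for all inputs in $[0,1]$.

**Remark 1.** A layer that is transmitted once every $M$ rounds fits these models after each group of $M$ rounds is merged into one.

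### C. Aggregation Model

After channel inversion, the PS observes under (1)

$$y^t=\sum_{k=1}^K\frac{D_k}{D}v_k^ts_k^t+z^t. \tag{3}$$

Under Definition 1, it observes, in grid steps,

$$y^t=\sum_{k=1}^Kb_k^t+z^t \tag{4}$$

and subtracts $4G\lambda(y^t/K-1/2)$ from the parameter. In both cases, the $z^t$ are i.i.d. $\mathcal N(0,\sigma^2)$. If fading makes the effective noise power vary below $\sigma^2$, the PS can add noise to equalize it. The case $\sigma=0$ also describes secure aggregation without modular wrap-around.

**Remark 2.** For an $L$-smooth loss and $\lambda\le1/L$, the virtual-iterate argument of [5] bounds the average expected squared gradient norm under (4) by

$$O\!\left(\frac{\mathcal F(\mathbf w^1)-\inf\mathcal F}{\lambda T}+\lambda^2L^2G^2JB^2+\frac{\lambda LG^2J\sigma^2}{K^2}\right).$$

Thus, compression enters the usual convergence bound through $B$. This motivates Definition 1 and is not used below.

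## III. Leakage Analysis

This section determines what the PS can infer about a single device from $\mathbf y=(y^1,\dots,y^T)$.

### A. Basic Assumptions

The first assumption concerns model (4).

**Assumption 1.** *(Constant Gradients):* For $t\le T$, $a_k^t=a_k$, where the $a_k$ are i.i.d. uniform on $[1/4,3/4]$. The PS knows this law and the encoders, but not the seeds.

Gradients are constant when the local losses are linear on the region visited. Therefore, a privacy guarantee for general losses must cover this case. With $a'$ an independent copy of $a_k$, we define the *advantage*

$$\mathcal A=\max_k\,d_{\rm TV}\big((a_k,\mathbf y),(a',\mathbf y)\big), \tag{5}$$

where $d_{\rm TV}$ is the total variation distance. It measures how well the PS can tell a device's gradient from a fresh sample. Without compression, $\mathbf y$ depends only on $\sum_ka_k$ and the noise, so $\mathcal A=O(K^{-1/2})$ for every $T$.

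The remaining assumptions concern (1) and (3), over any $T$ consecutive rounds relabeled $1,\dots,T$.

**Assumption 2.** *(Slow Drift):* For every device $l$, there are $v_l>0$ and $\gamma_l\in[-1,1]$ such that, for $t=1,\dots,T$,

$$|\lambda g_l^t-\gamma_lv_l|\le dv_l,\qquad|v_l^t-v_l|\le dv_l,\qquad|c_l^0|\le(1+d)v_l. \tag{6}$$

The units of (3) are such that all received amplitudes $\alpha_l=D_lv_l/D$ are at most $1$.

**Assumption 3.** *(Separated Amplitude):* The target device $k$ satisfies $|\alpha_k-\alpha_l/n|\ge\Delta>0$ for all devices $l$ and integers $n\ge1$ with $(l,n)\ne(k,1)$.

### B. Main Results

Fix $B\ge1/2$ and $\delta\in(0,1)$, and put

$$r=\lfloor2B\rfloor,\qquad B'=B+\frac{r+1-2B}{4},$$

so that $r<2B'<r+1$. First, **Lemma 1** shows that a bounded error sequence always has a spectral line in one of its first $r$ powers, or a frequency close to a simple fraction (the case $j=0$). No stationarity is needed.

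**Lemma 1.** There are $N$ and $c_1>0$, depending only on $B$, with the following property. Let $x_1,\dots,x_m,\nu,h$ be real numbers with $|h|\le B$, $x_t-\nu t\in\mathbb Z$, and $|x_t+h|\le B'$. Then, for some integers $0\le j\le r$ and $0<|n|\le N$,

$$\left|\frac1m\sum_{t=1}^mx_t^j\,\mathrm e(-n\nu t)\right|\ge c_1. \tag{7}$$

*Proof:* See Appendix A. ∎

Next, **Lemma 2** shows that independent interference cannot erase this line, whatever its dependence over time. Let $U\in\mathbb R^m$ be random with $\mathbb E|U_t|^{4r}\le C_0$, and let $U^{(1)},U^{(2)},\dots$ be independent copies. For a possibly empty tuple $\mathbf p=(p_1,\dots,p_l)$ of positive integers with sum $|\mathbf p|$, define a seminorm on $\mathbb C^m$ by

$$\|X\|_{\mathbf p}^2=\mathbb E\left|\frac1m\sum_{t=1}^mX_t\Gamma_{\mathbf p,t}\right|^2,\qquad\Gamma_{\mathbf p,t}=\prod_{i=1}^l\big(U_t^{(i)}\big)^{p_i}. \tag{8}$$

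Let $\chi_\nu=(\mathrm e(-\nu t))_{t\le m}$. With products and powers taken entrywise, the *score* of frequency $\nu$ for $V\in\mathbb R^m$ is

$$P_V(\nu)=\sum_{i\ge0,\ i+|\mathbf p|\le r}K^{r-i}\,\|V^i\chi_\nu\|_{\mathbf p}^2. \tag{9}$$

**Lemma 2.** Fix $x\in[-2B,2B]^m$, and let $V=x+\sqrt K\,U$.

(i) If $|m^{-1}\sum_tx_t^j\,\mathrm e(-\nu t)|\ge c_1$ for some $0\le j\le r$, then with probability at least $1-\delta$,

$$P_V(\nu)\ge c_2:=\frac{c_1^2}{4}\left(\frac{\delta}{16r^2}\right)^r.$$

(ii) For every integer $W\ge m$, $\mathbb E\sum_{j=0}^{W-1}P_V(j/W)\le CK^rW/m$, where $C$ depends only on $B$ and $C_0$.

*Proof:* See Appendix B. ∎

The line has a score bounded away from zero, while all scores together are $O(K^r)$. This gives the converse.

**Theorem 1.** There is $C=C(B,\delta)$ such that the following holds under **Assumption 1**, for all keyless $B$-accurate encoders and every device $k$. The PS can compute from $\mathbf y$ a list of intervals that covers $a_k$ with probability at least $1-\delta$, where:

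(a) if $\sigma=0$, the list has at most $CK^r$ intervals of length $C/T$;

(b) for any $\sigma$ and any integer $W\ge K$ with $T\ge C(1+\sigma^2)^{2r}W^{2r+3}$, it has at most $CK^r$ intervals of length $C/W$;

(c) for any $\sigma$, if $B<1$, it has at most $C(K+\sigma^2)$ intervals of length $C/T$.

*Proof:* See Appendix C. ∎

The number of intervals does not grow with $T$, while their length tends to zero. By (c), the standard encoder has $\mathcal A\to1$ when $T/(K+\sigma^2)\to\infty$.

For $\sigma^2=O(K)$, this is nearly the earliest leak that one bit per round allows. Indeed, if all devices use the same one-bit encoder, independence and symmetry give $K\,I(a_k;\mathbf y)\le T\ln(K+1)$, where $I$ is mutual information. Pinsker's inequality then gives $\mathcal A\to0$ for $T=o(K/\ln K)$.

When the amplitudes differ, the PS can replace the list by a single value.

**Theorem 2.** There is an absolute constant $C$ such that the following holds whenever $T\ge2$ and

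$$T\ge\frac{C(K^2+\sigma^2)\ln^3T}{\delta^2\Delta^2},\qquad d\le\frac{\Delta}{CKT\ln T}. \tag{10}$$

There are an estimator $\hat\gamma(\mathbf y,\alpha)$, a noise event of probability at least $1-\delta$, and a set $\mathcal E_k\subset[-1,1]^K$ of relative volume at most $\delta$ that depends only on $k,K,T,\delta,\Delta$. On this event, if **Assumptions 2** and **3** hold and $(\gamma_1,\dots,\gamma_K)\notin\mathcal E_k$, then

$$|\hat\gamma(\mathbf y,\alpha)-\gamma_k|\le\frac1{2T}\qquad\text{whenever }|\alpha-\alpha_k|\le\frac\Delta4. \tag{11}$$

*Proof:* See Appendix D. ∎

The PS need not know $\alpha_k$, because it can try all $\alpha$ on a grid of spacing $\Delta/4$. All parameters of a layer share one amplitude, so the same $\alpha$ selects the same device for each of them. Thus, the PS obtains that device's layer gradient up to a positive factor, except at parameters where the gradients or the noise are exceptional.

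**Remark 3.** Suppose that $v_l^t=\lambda V_l$ is fixed, $|g_l^t|\le V_l$, and the memories start at zero. Suppose also that $g_l^t$ is $L$-Lipschitz in the maximum norm of the model, and that each round moves every parameter by at most $\lambda V'$. Then (6) holds with $d=\lambda LV'T/\min_lV_l$, so a sufficiently small learning rate satisfies (10). SOBAA's amplitude depends on the memory. **Theorem 2** applies to it on windows where (6) holds, and we do not prove that such windows occur.

## IV. Joint Minimization of Error and Leakage

This section constructs encoders that spend the error budget on privacy.

### A. Formulation of Optimization Problem

Under **Assumption 1**, the best trade-off is

$$\textbf{P1:}\quad\mathcal A^*(B,K,T)=\inf\ \mathcal A\quad\text{s.t. all encoders are keyless and $B$-accurate.} \tag{12}$$

No limit is placed on the number of bits per round. Nevertheless, one bit will suffice to reach the threshold.

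### B. Derivation of One-Bit Solution

Following the idea of split-and-mix [13], each device divides its first input into $r$ random shares. It then runs $r$ interleaved standard encoders, each of which costs half a step of error. The PS may find $K$ frequencies in each of the $r$ slots, but it does not know which of the $K^r$ combinations belong together. **Algorithm 1** gives the details.

---
**Algorithm 1** Split One-Bit Error Feedback (one device)

**Input:** integers $r\ge1$, $T\ge1$, $\ell\ge2r$, and inputs $a^1,\dots,a^T$.

1. Set $h=1/(2\ell T)$ and $q=\min\{\lfloor(a^1-1/4)/h\rfloor,\ \ell T-1\}$.
2. Draw $\eta_1,\dots,\eta_r\in\{0,\dots,T-1\}$ uniformly subject to $\sum_i\eta_i\equiv q\pmod T$.
3. Set $p=(q-\sum_i\eta_i)/T$ and $\xi_i=1/4+h(Tp+r\eta_i)-a^1$.
4. Initialize $r$ standard encoders with zero memory.
5. In each round $t\equiv i\pmod r$, feed $a^t+\xi_i$ to encoder $i$ and transmit its bit.
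---

**Theorem 3.** Let $r\ge1$ be an integer and $r/2<B<(r+1)/2$. For all $K$ and $T$, there is a keyless $B$-accurate one-bit encoder such that, under **Assumption 1** and for every $\sigma$,

$$\mathcal A\le C\left(K^{-1/3}+(T/K^r)^{1/(r+2)}\right), \tag{13}$$

where $C$ depends only on $B$.

*Proof:* See Appendix E. ∎

Together, **Theorems 1** and **3** locate the threshold of **P1**.

**Theorem 4.** Fix $B>1/2$ with $2B\notin\mathbb Z$. Under **Assumption 1**, let $K\to\infty$ with $T=T(K)\ge2$. Suppose that $\sigma^2\le1/(16\ln T)$, or that $B<1$ and $\sigma^2=O(K)$. Then

$$\mathcal A^*(B,K,T)\longrightarrow\begin{cases}0,&T/K^{\lfloor2B\rfloor}\to0,\\[2pt]1,&T/K^{\lfloor2B\rfloor}\to\infty.\end{cases} \tag{14}$$

The first limit is attained by one-bit encoders.

*Proof:* The first limit follows from (13). For the second, suppose that $\sigma^2\le1/(16\ln T)$. Rounding each $y^t$ removes all noise except with probability $2T\exp(-1/(8\sigma^2))\le2/T$. The list in **Theorem 1**(a) then covers $a_k$ with probability at least $1-\delta-2/T$. It covers $a'$ with probability at most $2C^2K^r/T\to0$. Since $\delta$ is arbitrary, $\mathcal A^*\to1$. The other noise condition follows in the same way from part (c). ∎

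### C. Protection Along a Training Trajectory

The privacy bound (13) assumes constant gradients. A few additional bits remove this restriction. For an integer $R\ge6$, consider error feedback with the dither of [21],

$$b_k^t=\operatorname{round}\big(\bar c_k^{\,t-1}+a_k^t+\omega_k^t\big), \tag{15}$$

where $\omega_k^t$ is a sum of $R-1$ independent uniform variables on $[-1/2,1/2]$. It is drawn afresh for every device, round, and parameter.

**Theorem 5.** The encoder (15) is $R/2$-accurate and uses at most $2R$ levels. Consider two collections of local losses with the same $\nabla\mathcal F$ and with all gradient entries bounded by $G$. For full-batch training under (4) from the same initial model, the laws of all observations of the PS over $T$ rounds and $J$ parameters satisfy

$$d_{\rm TV}\le TJ\,K^{(5-R)/2}. \tag{16}$$

*Proof:* See Appendix F. ∎

For $K\ge2$, an error of $3+\log_K(TJ/\epsilon)$ grid steps therefore restores the privacy of uncompressed aggregation up to $\epsilon$. The price is a larger alphabet, and hence more transmit power for the same noise level.

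## V. Conclusion

The accumulated compression error determines how long aggregation can conceal a device. For keyless grid encoders, independent uniform constant gradients, and small noise, the horizon is $K^{\lfloor2B\rfloor}$ rounds whenever $2B$ is not an integer, and one-bit signals attain it. Standard error feedback has the shortest horizon among one-bit encoders used by all devices, up to a logarithm. Under slow drift, separated amplitudes also identify the owner of each generic gradient.

We have not determined the threshold at integer values of $2B$, or at constant noise power for $B\ge1$. Our attacks also do not cover mini-batch gradients that fluctuate by a constant fraction of a grid step in each round.

## Appendix

### A. Proof of Lemma 1

The interval $I=(B'-r,\,1-B')$ has length $r+1-2B'>0$. For $\theta\in I$, we have $\theta-1<-B'$ and $\theta+r>B'$. Hence, every point of $(\theta+\mathbb Z)\cap[-B',B']$ is one of $\theta,\dots,\theta+r-1$.

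Let $\Phi(x)=x(x-1)\cdots(x-r+1)$. Choose a smooth function $\varphi$ with compact support in $I$ and integral $1$, and define

$$\Psi(\theta,x)=1-\frac1{r!}\sum_{l\in\mathbb Z}\varphi^{(r)}(\theta+l)\,\Phi(x-\theta-l). \tag{17}$$

This function is smooth and $1$-periodic in $\theta$, and it is a polynomial of degree at most $r$ in $x$.

If $x-\theta\in\mathbb Z$ and $|x|\le B'$, every term of the sum vanishes, so $\Psi(\theta,x)=1$. On the other hand, $r$ integrations by parts and $\Phi^{(r)}=r!$ give, for every $x$,

$$\int_0^1\Psi(\theta,x)\,d\theta=1-\frac1{r!}\int_{\mathbb R}\varphi(\theta)\Phi^{(r)}(x-\theta)\,d\theta=0.$$

Thus, $\Psi(\theta,x)=\sum_{j=0}^r\sum_{n\ne0}\psi_{j,n}x^j\mathrm e(-n\theta)$ with $\sum|\psi_{j,n}|<\infty$. Choose $N$ so that the terms with $|n|>N$ total at most $1/2$ in absolute value for $|x|\le B'$. Averaging the identity $\Psi(\nu t+h,x_t+h)=1$ over $t$ gives

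$$\frac12\le\sum_{j=0}^r\sum_{0<|n|\le N}|\psi_{j,n}|\left|\frac1m\sum_t(x_t+h)^j\,\mathrm e(-n\nu t)\right|.$$

Expanding $(x_t+h)^j$ yields (7) with $c_1^{-1}=2(1+B)^r\sum|\psi_{j,n}|$. ∎

### B. Proof of Lemma 2

For (i), write $\chi=\chi_\nu$, $\Lambda_0=4r/\sqrt\delta$, and $\Lambda=\Lambda_0\sqrt K$. Among the finitely many pairs with $i+|\mathbf p|\le r$, choose $(i,\mathbf p)$ to maximize $\Lambda^{-i}\|x^i\chi\|_{\mathbf p}$, and call the maximum $H$. The pair $(j,\emptyset)$ shows that $H\ge c_1\Lambda^{-r}$.

By (8), every fixed vector $X$ satisfies $\mathbb E\|XU^l\|_{\mathbf p}^2=\|X\|_{(\mathbf p,l)}^2$, where $(\mathbf p,l)$ is $\mathbf p$ with $l$ appended. The binomial theorem, Minkowski's inequality, and maximality give

$$\begin{aligned}\left(\mathbb E\|(V^i-x^i)\chi\|_{\mathbf p}^2\right)^{1/2}&\le\sum_{l=1}^i\binom il K^{l/2}\,\|x^{i-l}\chi\|_{(\mathbf p,l)}\\&\le\Lambda^iH\left((1+1/\Lambda_0)^i-1\right)\le\frac{2r}{\Lambda_0}\Lambda^iH.\end{aligned} \tag{18}$$

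By Markov's inequality, $\|(V^i-x^i)\chi\|_{\mathbf p}\le\Lambda^iH/2$ except with probability $(4r/\Lambda_0)^2=\delta$. In that case, $\|V^i\chi\|_{\mathbf p}\ge\Lambda^iH/2\ge c_1\Lambda^{i-r}/2$. Therefore,

$$P_V(\nu)\ge K^{r-i}\|V^i\chi\|_{\mathbf p}^2\ge c_1^2\Lambda_0^{-2r}/4=c_2.$$

For (ii), Parseval's identity gives

$$\sum_{j=0}^{W-1}\|V^i\chi_{j/W}\|_{\mathbf p}^2=\frac W{m^2}\sum_{t=1}^mV_t^{2i}\,\mathbb E\Gamma_{\mathbf p,t}^2.$$

We have $\mathbb E\Gamma_{\mathbf p,t}^2\le C$ and $\mathbb EV_t^{2i}\le CK^i$. Summing with the weights in (9) completes the proof. ∎

### C. Proof of Theorem 1

We take $k=1$. Constants depend only on $B$ and $\delta$. We bound the failure probability by $4\delta$, which suffices after rescaling $\delta$.

*1) One window.* Consider $W$ consecutive rounds, relabeled $1,\dots,W$. We may assume that $W$ exceeds a large constant, since otherwise one interval covers the input range. Let $n_l=\sum_{t=1}^Wb_l^t$, so that $|n_l-Wa_l|\le2B$. Define

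$$x_{l,t}=\frac tWn_l-\sum_{\tau=1}^tb_l^\tau=\bar c_l^{\,t}-\Big(1-\frac tW\Big)\bar c_l^{\,0}-\frac tW\bar c_l^{\,W}\in[-2B,2B], \tag{19}$$

where $\bar c_l^{\,0}$ is the error at the start of the window. Put $m=\lfloor W(B'-B)/(2B)\rfloor$, so that $1\le W/m\le C$. For $t\le m$,

$$|x_{1,t}+\bar c_1^{\,0}|\le B+2Bm/W\le B',\qquad x_{1,t}-tn_1/W\in\mathbb Z.$$

Hence, **Lemma 1** applies to every realization of device $1$, with $\nu=n_1/W$.

Let $U_t=K^{-1/2}\sum_{l\ge2}(x_{l,t}-\mathbb Ex_{l,t})$. This vector is independent of device $1$, and the PS knows its law. Hoeffding's inequality gives $\mathbb E|U_t|^{4r}\le C$. By (4), the PS can compute $\tilde V=V+\zeta$, where

$$V_t=x_{1,t}+\sqrt KU_t,\qquad\zeta_t=\frac tW\sum_{\tau=1}^Wz^\tau-\sum_{\tau=1}^tz^\tau.$$

Conditioning on device $1$ and applying **Lemma 2** gives

$$\Pr\Big[\sum_{0<|n|\le N}P_V(nn_1/W)\ge c_2\Big]\ge1-\delta,\qquad\mathbb E\sum_{j=0}^{W-1}P_V(j/W)\le CK^r. \tag{20}$$

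*2) The list.* Use $M=\lfloor T/W\rfloor$ disjoint windows, and let $\bar P$ be the average of their noiseless scores. For $j=0,\dots,W-1$, set

$$S(j)=\sum_{j'\in\mathbb Z,\ |j'-j|\le4B}\ \sum_{0<|n|\le N}\bar P(nj'/W).$$

Let $j_1$ be the count of device $1$ in the first window. Its count in every window is within $4B$ of $j_1$. By Markov's inequality, the event in (20) holds in at least half of the windows with probability at least $1-2\delta$. Since scores are nonnegative, $S(j_1)\ge c_2/2$ in that case.

Multiplication by $n$ is at most $|n|$-to-one modulo $W$, so $\mathbb E\sum_jS(j)\le CK^r$. Thus, with probability at least $1-\delta$, at most $CK^r$ indices have $S(j)\ge c_2/4$.

Suppose that the PS has estimates with $\max_j|\hat S(j)-S(j)|\le c_2/8$. It lists the intervals $[(j-2B)/W,(j+2B)/W]$ for which $\hat S(j)\ge3c_2/8$, and it returns an empty list if there are too many. On the events above, this list covers $a_1$. For $\sigma=0$, take $W=T$ and $\hat S=S$. This proves (a).

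*3) Noise.* For fixed $\nu$, the score is a polynomial in $V$:

$$p(V)=\sum_{i+|\mathbf p|\le r}\frac{K^{r-i}}{m^2}\sum_{t,s}V_t^iV_s^i\cos(2\pi\nu(t-s))\,\mathbb E[\Gamma_{\mathbf p,t}\Gamma_{\mathbf p,s}].$$

The PS computes $\hat p=\mathbb E_{\zeta'}\,p(\tilde V+\mathrm i\zeta')$, where $\zeta'$ is an independent copy of $\zeta$. The law of $\zeta+\mathrm i\zeta'$ is invariant under multiplication by unit complex numbers. Hence, all its nonconstant monomials have mean zero, and $\mathbb E[\hat p\mid V]=p(V)$.

Since $\operatorname{Var}\zeta_t\le\sigma^2W$, the inequalities of Jensen, Minkowski, and Hölder give $(\mathbb E|\hat p|^2)^{1/2}\le C(K+\sigma^2W)^r$. Given all encoder outputs, the estimation errors in different windows are independent and centered. Forming $\hat S$ from these estimates and using $W\ge K$, we obtain

$$\mathbb E\sum_j|\hat S(j)-S(j)|\le C(1+\sigma^2)^rW^{r+1}M^{-1/2}.$$

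Under the condition in (b), this is at most $\delta c_2/8$. Markov's inequality then proves (b).

*4) The case $r=1$.* Take $W=T$. We may assume $T\ge C(1+\sigma^2)$, since otherwise the permitted list covers the input range.

As $a_1$ is uniform and $|n_1/T-a_1|\le2B/T$, there is a constant $\beta>0$ such that, with probability at least $1-\delta$, $\langle nn_1/T\rangle\ge\beta$ for all $0<|n|\le N$. The PS uses the score $P_{\tilde V}(\nu)$ when $\langle\nu\rangle\ge\beta$, and zero otherwise.

The only term of (9) that depends on $V$ is $|m^{-1}\sum_tV_t\mathrm e(-\nu t)|^2$. Therefore,

$$\left|\sqrt{P_{\tilde V}(\nu)}-\sqrt{P_V(\nu)}\right|\le\left|\frac1m\sum_{t=1}^m\zeta_t\,\mathrm e(-\nu t)\right|.$$

By geometric summation, each $z^\tau$ has a coefficient of size $O(1/(T\beta))$ on the right. Its mean square is thus at most $C\sigma^2/T$.

Consequently, the line from **Lemma 1** keeps a score of at least $c_2/4$ with probability at least $1-3\delta$. The expected total score is at most $C(K+\sigma^2)$. Thresholding and counting as in step 2 proves (c). ∎

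### D. Proof of Theorem 2

Implied constants are absolute, and $C$ in (10) is taken large. We may set $d$ equal to its upper bound. Put $\beta=\delta/40$, $\epsilon=\Delta/100$, $\rho=1/(2T\Delta)\le\beta$, and $f_l=(1+\gamma_l)/2$. **Assumption 3** with $(l,n)=(k,2)$ gives $2\Delta\le\alpha_k\le1$. Define

$$\kappa(u)=\frac1T\sum_{t=1}^T\mathrm e(ut),\qquad|\kappa(u)|\le\min\Big\{1,\frac1{2T\langle u\rangle}\Big\}. \tag{21}$$

*1) The exceptional set.* A *line* is a pair $(l,n)$ with $1\le l\le K$ and $0<|n|\le T$. Summing over lines, let

$$Q=\sum_{(l,n)\ne(l',n')}\frac1{|nn'|}\min\Big\{1,\frac1{T\langle nf_l-n'f_{l'}\rangle}\Big\},\qquad H=\sum_{(l,n)}\frac{|\kappa(nf_l)|}{|n|}.$$

For uniform $(f_l)\in[0,1]^K$, each argument $nf_l-n'f_{l'}$ or $nf_l$ is uniform modulo $1$. Hence, $\mathbb EQ=O(K^2\ln^3T/T)$ and $\mathbb EH=O(K\ln^2T/T)$. Let $\mathcal E_k$ be the set on which one of the following fails:

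$$Q\le\frac{\epsilon^2}4,\quad H\le\frac\Delta{\sqrt C},\quad\max_l|\gamma_l|\le1-2d,\quad\langle f_k\rangle\ge3\beta,\quad\langle2f_k\rangle\ge2\beta. \tag{22}$$

By (10), Markov's inequality, and a union bound, each of the first three fails on relative volume at most $\delta/4$. The last two together fail on at most $10\beta=\delta/4$. We assume (22) from now on.

*2) Each device emits a sawtooth.* Drop the device index. By (6) and (22), $|\lambda g^t|\le v^t$. Thus, (1) gives $|c^t|\le\max\{v^t,|c^{t-1}|\}\le(1+d)v$.

Let $\theta=(1+c^0/v)/2$ and $N^t=\sum_{\tau\le t}(s^\tau+1)/2\in\mathbb Z$. Put $\tilde c^{\,t}=2(\theta+tf-N^t)-1$. Summing (1) gives $|\tilde c^{\,t}-c^t/v|\le2dt$, and so

$$|\tilde c^{\,t}|\le1+3dT,\qquad s^t=\gamma+\tilde c^{\,t-1}-\tilde c^{\,t}. \tag{23}$$

It follows that $N^t=\lfloor\theta+tf\rfloor$ unless $\langle\theta+tf\rangle\le3dT/2$. The Fourier series of $2(x-\lfloor x\rfloor)-1$, truncated at order $T$, has error $O(\min\{1,1/(T\langle x\rangle)\})$. With $\eta=dT+1/T$, we obtain

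$$\tilde c^{\,t}=\sum_{0<|n|\le T}\frac{\mathrm i}{\pi n}\mathrm e(n(\theta+tf))+O\Big(\min\Big\{1,\frac\eta{\langle\theta+tf\rangle}\Big\}\Big). \tag{24}$$

By the Erdős–Turán inequality [22, Ch. 2], the fraction of the points $\theta+tf$ in any arc differs from its length by $O(1/T+\sum_{n=1}^T|\kappa(nf)|/n)$. The superlevel sets of the error bound in (24) are arcs. Hence, these errors, averaged over $t$ and summed over devices, total $O(K\eta\ln T+H)$.

*3) The received spectrum.* For $\langle x\rangle\ge\beta$, the PS computes

$$A(x)=\frac{\pi}{\mathrm i\,(\mathrm e(-x)-1)}\cdot\frac1T\sum_{t=1}^Ty^t\,\mathrm e(-xt). \tag{25}$$

By Bernstein's inequality for trigonometric polynomials, the supremum of $|T^{-1}\sum_tz^t\mathrm e(-xt)|$ is at most twice its maximum over $7T$ equally spaced points. It is therefore $O(\sigma\sqrt{\ln T/T})$ with probability at least $1-\delta$. This is the noise event.

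Inserting (23) and (24) into (25) and summing by parts gives

$$A(x)=\sum_{(l,n)}\frac{\alpha_l}n\mathrm e(n\theta_l)\,\kappa(nf_l-x)+O\Big(\frac K{T\beta^2}+\frac{Kd}\beta+K\eta\ln T+H+\frac\sigma\beta\sqrt{\frac{\ln T}T}\Big). \tag{26}$$

The remainder is at most $\epsilon/2$ by (10) and (22).

Let $\mu_1\ge\mu_2\ge\cdots$ be the moduli of the terms in the sum. For any two lines, $x$ is at least half their distance away from one of them. Thus, (21) gives

$$\Big(\sum_{i\ge2}\mu_i\Big)^2\le\Big(\sum_i\mu_i\Big)^2-\mu_1\sum_i\mu_i\le\sum_{i\ne j}\mu_i\mu_j\le Q\le\frac{\epsilon^2}4.$$

We will use three consequences. First, $A(x)$ is within $\epsilon$ of its largest term. Second, any term of modulus above $\epsilon$ is the largest. Third, by (21), a term of modulus at least $\Delta$ has $1/|n|\ge\Delta$ and $\langle nf_l-x\rangle\le\rho$.

*4) The estimator.* Call $x\in[0,1)$ a *peak* if $\langle x\rangle\ge2\beta$ and $|A(x)|\ge|A(x')|$ whenever $\langle x-x'\rangle\le\rho$. The PS selects any peak with $\big||A(x)|-\alpha\big|\le\Delta/2$. It outputs $2x-1$ if $\operatorname{Re}\big(A(2x)\overline{A(x)}^{\,2}\big)>0$, and $1-2x$ otherwise.

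Such a peak exists. Let $x$ maximize $|A|$ within distance $2\rho$ of $f_k$, so that $|A(x)|\ge|A(f_k)|\ge\alpha_k-\epsilon$. Its largest term $(l,n)$ has modulus at least $\Delta$, whence $\langle nf_l-f_k\rangle\le3\rho$. If $(l,n)\ne(k,1)$, then $Q\ge\Delta/(3T\rho)=2\Delta^2/3$, contradicting (22). Hence, $\langle x-f_k\rangle\le\rho$, so $x$ is a peak, and its height is within $\epsilon$ of $\alpha_k$.

Now let $x$ be any selected peak, with largest term $(l,n)$. This term has modulus at least $\alpha_k-3\Delta/4-\epsilon\ge\Delta$. Write $u\equiv nf_l-x$ with $|u|\le\rho$. The peak property gives

$$\frac{\alpha_l}{|n|}-\epsilon\le|A(nf_l)|\le|A(x)|\le\frac{\alpha_l}{|n|}|\kappa(u)|+\epsilon. \tag{27}$$

Thus, $\big|\alpha_l/|n|-\alpha_k\big|<\Delta$, and **Assumption 3** forces $l=k$ and $n=\pm1$. Moreover, (27) gives $|\kappa(u)|\ge0.99$.

Write $\kappa(u)=\mathrm e((T+1)u/2)\kappa_0(u)$, where $\kappa_0(u)=\sin(\pi Tu)/(T\sin\pi u)$. The function $\kappa_0$ decreases on $[0,1/T]$, with $\kappa_0(1/(4T))<0.93$. Also, $|\kappa|\le1/2$ for $\langle u\rangle\ge1/T$. Therefore, $|u|\le1/(4T)$.

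It remains to check the sign. We have $\langle2x\rangle\ge\beta$. At $2x$, the line $(k,2n)$ has modulus $\alpha_k\kappa_0(2u)/2\ge\alpha_k/\pi>\epsilon$, so it is the largest term there. Replacing $A(x)$ and $A(2x)$ by their largest terms turns $A(2x)\overline{A(x)}^{\,2}$ into

$$n\,\frac{\alpha_k^3}2\,\kappa_0(2u)\,\kappa_0(u)^2,$$

which is real and has the sign of $n$. Each of the three factors has relative error below $0.02$. Thus, the test finds $n$, and the output has error $2|u|\le1/(2T)$. ∎

### E. Proof of Theorem 3

*1) Accuracy.* In **Algorithm 1**, the numbers $a^1+\xi_i$ have mean $1/4+hq$. Hence, $|\sum_i\xi_i|\le rh$ and $|\xi_i|\le hrT=r/(2\ell)\le1/4$. Every inner encoder therefore receives inputs in $[0,1]$ and has error at most $1/2$. Adding the offsets over complete cycles and one incomplete cycle gives

$$|\bar c^{\,t}|\le\frac r2+Th+\frac{r^2}{2\ell}=\frac r2+\frac{r^2+1}{2\ell}.$$

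This is at most $B$ once $\ell\ge\ell_0(B)$, where we take $\ell_0\ge2r$.

*2) What the PS sees.* For a constant input, the bits of device $k$ in slot $i$ depend only on $(p_k,\eta_{k,i})$. Thus, $\mathbf y$ is a function of the noise and the collection $\mathcal M$ of the $r$ multisets $\{(p_k,\eta_{k,i}):k\le K\}$. The position of $a_1$ inside its grid cell is independent of $(q_1,\mathcal M)$. Therefore, $\mathcal A$ is at most the expected total variation distance between the law of $q_1$ given $\mathcal M$ and its prior.

The vector $(p,\eta_1,\dots,\eta_r)$ has mass $1/(\ell T^r)$ at each point with $0\le Tp+\sum_i\eta_i<\ell T$. Call $p$ *interior* if $0\le p\le\ell-r$. Each interior value has probability $1/\ell$, and given it, the $\eta_i$ are i.i.d. uniform. The other values have total probability $(r-1)/\ell$. There are at most $2\ell$ values in all.

Let $K_p$ be the number of devices with $p_k=p$. By symmetry, $\Pr[p_1=p\mid\mathcal M]=K_p/K$. This law is within $O(\sqrt{\ell/K})$ of the prior in expectation. By Chebyshev's inequality, interior values with $K_p<K/(2\ell)$ carry expected weight $O(\ell/K)$.

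*3) Mixing.* Fix an interior $p$ with $K_p=n\ge K/(2\ell)$. Given $\mathcal M$, the assignments of shares to these $n$ devices are uniform and independent across slots. Hence, given also $p_1=p$, the law of $q_1-Tp$ is $\mu_1*\cdots*\mu_r$. Here, $\mu_i$ is the empirical law of the $n$ shares in slot $i$.

The corresponding prior is $\mu^{*r}$, where $\mu$ is uniform on $\{0,\dots,T-1\}$. The $\mu_i$ are independent, so their Fourier transforms satisfy

$$\mathbb E\Big|\prod_i\hat\mu_i-\hat\mu^r\Big|^2\le\Big(|\hat\mu|^2+\frac1n\Big)^r-|\hat\mu|^{2r}\le\frac{2^r|\hat\mu|^2}n+\frac1{n^r}.$$

Both laws lie on the same set of at most $rT$ integers, and $\int_0^1|\hat\mu|^2=1/T$. Parseval's identity and the Cauchy–Schwarz inequality give

$$\mathbb E\|\mu_1*\cdots*\mu_r-\mu^{*r}\|_1^2\le r\Big(\frac{2^r}n+\frac T{n^r}\Big).$$

Combining steps 2 and 3, we obtain

$$\mathcal A\le C\Big(\frac1\ell+\sqrt{\frac\ell K}+\sqrt{\frac{\ell^rT}{K^r}}\Big).$$

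Choose $\ell=\lfloor\min\{K^{1/3},(K^r/T)^{1/(r+2)}\}\rfloor$. If $\ell\ge\ell_0$, this proves (13). Otherwise, the right-hand side of (13) exceeds $1$ for large $C$, and the standard encoder suffices. ∎

### F. Proof of Theorem 5

Let $\phi_k^t=\sum_{\tau\le t}a_k^\tau$ and $N_k^t=\sum_{\tau\le t}b_k^\tau$. Then (15) is equivalent to $N_k^t=\operatorname{round}(\phi_k^t+\omega_k^t)$. Thus, $|\bar c_k^{\,t}|\le R/2$ and $b_k^t\in\{1-R,\dots,R\}$.

Fix one round and parameter, and drop $t$. The probability that $N_k=n$ is the density of a sum of $R$ uniform variables on $[-1/2,1/2]$, evaluated at $n-\phi_k$. With $\operatorname{sinc}\xi=\sin(\pi\xi)/(\pi\xi)$, Poisson summation gives

$$\psi_k(\xi):=\mathbb E\,\mathrm e(\xi(N_k-\phi_k))=\sum_{l\in\mathbb Z}\mathrm e(l\phi_k)\operatorname{sinc}^R(\xi+l).$$

For $|\xi|\le1/2$ and $l\ne0$, we have $|\operatorname{sinc}(\xi+l)|\le2|\xi|\operatorname{sinc}\xi$. Also, $\sum_l\operatorname{sinc}^2(\xi+l)=1$. Therefore,

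$$|\psi_k(\xi)|\le\operatorname{sinc}^{R-2}\xi,\qquad|\psi_k(\xi)-\operatorname{sinc}^R\xi|\le(2|\xi|\operatorname{sinc}\xi)^{R-2}.$$

Telescoping the product and using $\operatorname{sinc}\xi\le\exp(-\pi^2\xi^2/6)$ gives

$$\Big|\prod_k\psi_k(\xi)-\operatorname{sinc}^{RK}\xi\Big|\le K\big(2|\xi|\operatorname{sinc}^K\xi\big)^{R-2}\le K\Big(\frac{0.67}{\sqrt K}\Big)^{R-2}. \tag{28}$$

Consider two vectors $(\phi_k)$ with the same sum. The two laws of $\sum_kN_k$ lie on the same set of at most $K(R+1)$ integers. By (28), Parseval's identity, and the Cauchy–Schwarz inequality, their total variation distance is at most

$$\sqrt{R+1}\,(0.67)^{R-2}K^{(5-R)/2}\le K^{(5-R)/2}. \tag{29}$$

Now run both systems with the same channel noise. As long as all previous integer sums agree, the models agree. The values $\phi_k^t$ are then determined by this common past, and $\sum_k\phi_k^t$ is the same in both systems. Because the dithers are fresh, (29) lets us couple the next sum $\sum_kN_k^t$ with failure probability at most $K^{(5-R)/2}$. A union bound over the $TJ$ sums completes the proof. ∎
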